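# Heat Kernel Regression on Unknown Manifolds: Sharp Rates and the Value of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On a known $m$-dimensional manifold, functions in the reproducing kernel Hilbert space of the heat kernel can be learned from $n$ labels at the rate $(\log n)^{m/2}/n$. When the manifold is unknown, this space must itself be learned, and it has been open how many unlabeled points that requires. We determine the minimax risk up to constant factors. For $C^k$ submanifolds with $k\ge2$, Lipschitz sampling densities, and $N$ inputs of which $n$ are labeled, it is
$$\frac{(\log n)^{m/2}}{n}+N^{-2(k+1)/m}$$
in every dimension. For Sobolev classes of any order $s>0$, the first term becomes $n^{-2s/(2s+m)}$. We also show that for $m\ge5$ the minimax error for estimating the heat kernel is $N^{-(k+1)/m}$, which is smaller than the error $N^{-k/m}$ for locating the manifold. The estimator corrects the metric of a pilot manifold, scale by scale, using the chord lengths of unusually close pairs of points. The case $k=2$ assumes no smoothness beyond positive reach.

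## 1 Introduction

Let $x_1,\dots,x_N$ be drawn independently from a distribution on an unknown $m$-dimensional submanifold $M\subset\mathbb R^d$, and let the first $n$ of them carry noisy values of a function $f$. The task is to estimate $f$ in mean square. A standard method, due to Belkin and Niyogi [2], estimates the low eigenfunctions of the Laplace–Beltrami operator from all the inputs and then regresses the labels on them. It is designed for functions that are smooth in the intrinsic geometry of $M$.

When $M$ is known, the problem is well understood. McRae, Romberg and Davenport [20] bounded the risk of heat kernel regression in terms of the intrinsic dimension. Xia and Shi [28] showed that the minimax squared error over a ball of the heat kernel space, or diffusion space, is of order $(\log n)^{m/2}/n$.

When $M$ is unknown, existing guarantees rely mostly on graph Laplacians. Dunson, Wu and Wu [8] reconstruct the heat kernel in this way, and Xia, Jiang and Shi [27] run spectral algorithms with a reconstructed kernel. Sanz-Alonso and Yang [25] show that roughly $n^{2m}$ inputs suffice for graph Matérn priors to reach nearly optimal rates. For eigenpairs of density-weighted Laplacians, García Trillos, Li and Venkatraman [14] obtain the rate $N^{-2/(m+4)}$. To our knowledge, no matching upper and lower bounds on the number of unlabeled points were available for regression in diffusion spaces.

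A related question is whether unlabeled points are needed at all. For functions that are no smoother than the manifold, local regression already adapts to the intrinsic dimension, so unlabeled data do not improve the rate [3, 19]. Niyogi [23] obtained a separation using a family of manifolds of unbounded geometric complexity. We work with one fixed class of manifolds of bounded reach and volume.

Our first contribution is an estimator whose risk over diffusion spaces on $C^k$ manifolds is at most a constant times
$$\frac{(\log n)^{m/2}}{n}+N^{-2(k+1)/m}.\tag{1.1}$$
A $C^k$ manifold can be located only to accuracy about $N^{-k/m}$ [1], so one might expect $N^{-2k/m}$ in the second term. We gain an order because eigenfunctions depend on the metric through a negative Sobolev norm. In that norm, errors made in different places cancel once their bias is removed.

Our second contribution is a matching lower bound for all $N\ge n$. It follows that unlabeled data improve the rate exactly when $m>2k+2$. For example, under a reach bound alone and with $m\ge7$, the best supervised rate is $n^{-6/m}$. About $n^{m/6}$ inputs are then necessary and sufficient for the nearly parametric rate.

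Our third contribution is the minimax rate $N^{-(k+1)/m}$ for estimating the heat kernel itself when $m\ge5$.

Several ingredients come from other areas. The small metric distortion of the nearest-point projection is familiar from surface finite elements [9, 6] and from volume estimation [7]. We use the usual argument for functions with scattered zeros [22], with a local spacing to avoid logarithms as in [18]. Multilevel estimation, and the gain from random sampling in negative norms, appear in the work of Heinrich [16, 17]. Bias correction by close pairs is in the spirit of higher-order influence functions [24]. The last step of our estimator is the predictor of Forster and Warmuth [12].

Section 2 describes the setting and the estimator, and Section 3 states the results. Section 4 proves the upper bounds and Section 5 proves the lower bounds.

## 2 Preliminaries

Fix integers $1\le m<d$ and real numbers $k\ge2$, $0<\tau\le\frac12$ and $L\ge1$. The $C^k$ norm controls the derivatives up to order $\lceil k\rceil-1$ and the Hölder seminorm of exponent $k+1-\lceil k\rceil$ of the highest ones. In particular, $C^2$ means that the first derivative is Lipschitz.

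Let $\mathfrak M$ be the class of compact, connected $m$-dimensional submanifolds $M\subset B(0,L)$ without boundary that satisfy two conditions.

- The reach of $M$ is at least $\tau$.
- For each $x\in M$, in orthonormal coordinates $(u,v)\in T_xM\times(T_xM)^\perp$ centered at $x$, the set $M\cap\{|u|,|v|<\tau/8\}$ is the graph over $\{|u|<\tau/8\}$ of a map of $C^k$ norm at most $L$.

For $k=2$ and $L$ large, the first condition implies the second. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,d,k,\tau,L$ and on the parameters $\sigma,t,s$ introduced below.

By Federer [11, Theorems 4.8 and 4.18], the nearest-point projection onto $M$ is $2$-Lipschitz within distance $\tau/2$ of $M$, and
$$\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\tau)\qquad(x,y\in M).\tag{2.1}$$
The orthogonal projector onto $T_xM$ is Lipschitz in $x$, uniformly over $\mathfrak M$.

Integrals and norms on $M$ refer to the volume measure unless stated otherwise. Let $\Delta\ge0$ be the Laplace–Beltrami operator, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\varphi_j$. The heat kernel is $H_t(x,y)=\sum_je^{-t\lambda_j}\varphi_j(x)\varphi_j(y)$, and we put $R=(1+\Delta)^{-1}$. We regard gradients on $M$ as $\mathbb R^d$-valued functions.

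Every $M\in\mathfrak M$ is covered by a bounded number of graph charts in which the metric is uniformly Lipschitz. Hence the Poincaré and Sobolev inequalities hold uniformly, and so do the standard estimates
$$\#\{j:1+\lambda_j\le\Lambda\}\lesssim\Lambda^{m/2},\qquad0\le H_t\le C_t,\qquad\|RF\|_{H^1}+\|\nabla RF\|_{H^1}\lesssim\|F\|_2.\tag{2.2}$$
The first follows from the Poincaré inequality on balls of radius $c\Lambda^{-1/2}$. For the other two, see [4, Section 2.4] and [15, Theorem 8.8]. For $m\ge3$, the Sobolev and Hölder inequalities give
$$\|uv\|_{W^{1,m/(m-1)}}\lesssim\|u\|_{H^1}\|v\|_{H^1}.\tag{2.3}$$

A measurable metric within a factor $2$ of the induced one also defines a Laplacian, through its Dirichlet form. Its eigenfunctions are continuous [15, Chapter 8]. Its eigenvalues satisfy the first bound in (2.2) by the min–max principle.

We now define the estimator. Assume that $N$ exceeds a large constant, and otherwise output zero. Reserve $n'=\lfloor n/2\rfloor$ labeled pairs for the last step. Split the remaining inputs into two samples $\mathcal S_1,\mathcal S_2$, each of size $\asymp N$. Let $h$ be the power of two in $(N^{-1/m}/2,N^{-1/m}]$.

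**Step 1: a pilot manifold.** Fix a sequence that is dense in $\mathfrak M$ for the Hausdorff distance. Let $\widehat M$ be its first member that passes within $h^k$ of every point of $\mathcal S_1$. Let $\pi$ be the nearest-point projection onto $\widehat M$, defined within distance $\tau/2$, and let $\widehat g$ be the induced metric of $\widehat M$.

**Step 2: a corrected metric.** If $m\le4$, put $\widetilde g=\widehat g$. For the rest of this step let $m\ge5$.

Let $\Omega=[0,a]^m$ and $\Omega'=[-a,2a]^m$, where $a$ is a small fixed power of two. Choose a bounded number of $2$-Lipschitz graph charts $\Phi:\Omega'\to\widehat M$. Choose a uniformly Lipschitz partition of unity $(\chi_\Phi)$ on $\widehat M$ with $\chi_\Phi$ supported in $\Phi(\Omega)$.

We work in one chart. A point $x\in\mathcal S_2$ with $\pi(x)\in\Phi(\Omega')$ receives the coordinate $u=\Phi^{-1}(\pi(x))$. For two such points we observe the chord distortion
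$$q(u,u')=\frac{|x-x'|^2-|\pi(x)-\pi(x')|^2}{|u-u'|^2}.$$
For a unit vector $e\in\mathbb R^m$, put $\Theta(e)=\frac m2\big((m+2)ee^\top-I\big)$. The second and fourth moments of the uniform distribution on the sphere give
$$\operatorname{avg}_e\ \Theta(e)\,(e^\top Se)=S\quad\text{for every symmetric matrix }S.\tag{2.4}$$

For $0\le j\le J:=\log_2(a/h)$, define three lengths
$$\ell_j=2^jh,\qquad b_j=2^{\lfloor j/60\rfloor}h,\qquad\delta_j=2^{-31j/60}h.$$
Divide $\Omega$ into dyadic cells $Q$ of side $b_j$, and let $Q^*$ be the concentric cube of side $3b_j$. Write $v(\delta)$ for the volume of an $m$-ball of radius $\delta$. If at least three coordinates fall in $Q^*$, call the first three $U,U',U''$ and set
$$\xi_Q=\frac{|Q^*|^2\,\mathbf 1\{U\in Q,\ 0<|U'-U|\le\delta_j\}}{|Q|\,v(\delta_j)}\left(3-\frac{2|Q^*|}{v(h)}\mathbf 1\{|U''-U|\le h\}\right)\Theta\!\left(\frac{U'-U}{|U'-U|}\right)q(U,U').$$
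Otherwise set $\xi_Q=0$. The factor involving $U''$ cancels the first-order effect of the unknown density.

Let $\Gamma_j=\sum_Q\xi_Q\mathbf 1_Q$. Let $A_j$ be the operator that averages over the dyadic cubes of side $\ell_j$, and put $A_{J+1}=0$ and $T_j=A_j-A_{j+1}$. Define
$$\widehat\gamma_\Phi=\sum_{j=0}^JT_j\Gamma_j,\qquad\widetilde g=\widehat g+\sum_\Phi\chi_\Phi\widehat\gamma_\Phi,$$
where $\widehat\gamma_\Phi$ is read as a tensor in the chart $\Phi$. Thus coarser components of the correction are estimated from closer pairs. If $\|\widehat\gamma_\Phi\|_\infty>h^{k-1/2}$ in some chart, discard the correction and put $\widetilde g=\widehat g$.

**Step 3: features.** For $\Lambda\ge1$, let $\widehat V_\Lambda$ be the span of the functions $\widetilde\varphi\circ\pi$, where $\widetilde\varphi$ is a Laplace eigenfunction of $(\widehat M,\widetilde g)$ with $1+\widetilde\lambda\le2\Lambda$. Let $\widehat H_t(x,y)$ be the heat kernel of $(\widehat M,\widetilde g)$ at $(\pi(x),\pi(y))$, truncated to $[0,C_t]$. Extend these functions by zero where $\pi$ is undefined. We always have $\dim\widehat V_\Lambda\lesssim\Lambda^{m/2}$.

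**Step 4: regression.** Given a query $x$, fit least squares in $\widehat V_\Lambda$ to the $n'$ reserved pairs together with the pair $(x,0)$. Let $z(x)$ be the fitted value at $x$, and let $\kappa(x)\in[0,1]$ be the corresponding diagonal entry of the hat matrix. Output $\widehat f(x)=(1-\kappa(x))z(x)$.

## 3 Main Results

**Assumption 1.** The manifold $M$ belongs to $\mathfrak M$. The observations are independent, and the inputs have an $L$-Lipschitz density $\rho$ on $M$ with $1/L\le\rho\le L$. The labeled pairs have a common law with $\mathbb E[y\mid x]=f(x)$ and $\operatorname{Var}(y\mid x)\le\sigma^2$, where $\sigma>0$ is fixed.

Neither $M$ nor $\rho$ is known. An estimator returns a function on $\mathbb R^d$, so it sees the exact position of the test point.

**Assumption 2.** The function $f=\sum_jc_j\varphi_j$ satisfies $\|f\|_\infty\le1$ and one of the following, for a fixed $t>0$ or $s>0$:
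$$\text{(H)}\quad\sum_je^{t\lambda_j}c_j^2\le1,\qquad\qquad\text{(S)}\quad\sum_j(1+\lambda_j)^sc_j^2\le1.$$

Condition (H) describes the unit ball of the diffusion space, whose reproducing kernel is $H_t$. Condition (S) describes an intrinsic Sobolev ball, and $s$ may exceed $k$. We write
$$\mathfrak r_n=\frac{(\log n)^{m/2}}n\ \text{ under (H)},\qquad\mathfrak r_n=n^{-2s/(2s+m)}\ \text{ under (S)}.$$
These are the rates for a known manifold.

**Theorem 1.** *Let $N\ge n\ge2$ and suppose that Assumptions 1 and 2 hold.*

*(a) Take $\Lambda=1+t^{-1}\log n$ under (H), and $\Lambda=n^{2/(2s+m)}$ under (S). Then, for every $m\ge1$,*
$$\mathbb E\|\widehat f-f\|_{L^2(\rho)}^2\lesssim\mathfrak r_n+N^{-2(k+1)/m}.$$

*(b) If $m\ge5$, then $\mathbb E\|\widehat H_t-H_t\|_{L^2(M\times M)}^2\lesssim N^{-2(k+1)/m}$.*

Both bounds are optimal.

**Theorem 2.** *Let $L$ exceed a constant depending on $m,d,k$, and let $N\ge n\ge2$. The following hold even for uniform densities and Gaussian noise.*

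*(a) For every $m\ge1$, with the supremum taken over Assumptions 1 and 2,*
$$\inf_{\widehat f}\ \sup\ \mathbb E\|\widehat f-f\|_{L^2(\rho)}^2\gtrsim\mathfrak r_n+N^{-2(k+1)/m}.$$

*(b) If $m\ge3$, every estimator $\widehat H$ based on the $N$ inputs satisfies*
$$\sup_{M\in\mathfrak M}\mathbb E\|\widehat H-H_t\|_{L^2(M\times M)}^2\gtrsim N^{-2(k+1)/m}.$$

Consequently, the known-manifold rate is attainable if and only if
$$N\gtrsim\mathfrak r_n^{-m/(2k+2)}.$$
Comparing this with $N=n$ shows when unlabeled data improve the rate. Under (H) they do so exactly when $m>2k+2$. Under (S) they do so exactly when
$$\frac1s+\frac2m<\frac1{k+1}.$$
This forces $s>k+1$, which is consistent with the negative conclusions of [3, 19].

The results concern sample complexity. The estimator uses the parameters of the class, and we do not claim that Step 1 is computationally efficient. For $m\le4$ we determine the regression rate, but not the rate for estimating $H_t$.

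## 4 Upper Bounds Analysis

We first compare $\widehat M$ with $M$, and then bound the error of the corrected metric in a weak norm. That bound controls the approximation error of $\widehat V_\Lambda$. The estimation error depends only on the dimension of this space.

### 4.1 Bounding pilot error

Let $\epsilon_0>0$ be a small constant, fixed in the proof of Lemma 1. For $x\in M$, let $r(x)$ be the least $r\in\{h,2h,4h,\dots\}$ such that $B(y,\epsilon_0r)$ meets $\mathcal S_1$ for every $y\in M\cap B(x,r)$.

The set $M\cap B(x,r)$ has an $\epsilon_0r/2$-net of bounded size. A union bound therefore gives $\mathbb P(r(x)>2^jh)\lesssim\exp(-c2^{jm})$. We apply the same argument to a net of all of $M$. For $r_*=C(\log N/N)^{1/m}$ with $C$ large, and $\mathcal E=\{\sup_Mr\le r_*\}$, we obtain
$$\mathbb P(\mathcal E^c)\lesssim h^{2k+2},\qquad\sup_{x\in M}\mathbb E\,(r(x)/h)^p\le C_p\quad(p\ge1).\tag{4.1}$$

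For $y\in M$, let $P(y)$ and $\widehat P(y)$ be the projectors onto $T_yM$ and $T_{\pi(y)}\widehat M$, and put $Z=\widehat P-P$.

**Lemma 1.** *On $\mathcal E$, the map $\pi:M\to\widehat M$ is a bijection, and both it and its inverse are $2$-Lipschitz. For $x\in M$, $r=r(x)$ and $y,y'\in M\cap B(x,10r)$,*
$$|y-\pi(y)|\lesssim r^k,\qquad|Z(y)|\lesssim r^{k-1},\qquad|Z(y)-Z(y')|\lesssim r^{k-2}|y-y'|+r^k.\tag{4.2}$$
*If $\pi^{-1}$ is differentiable at $\pi(y)$, then for $\xi\in T_{\pi(y)}\widehat M$,*
$$D\pi^{-1}\xi=P(y)\xi+O(r^k|\xi|)=\xi-Z(y)\xi+O(r^k|\xi|).\tag{4.3}$$

*Proof.* Every point of $M$ is within $2r_*$ of $\widehat M$, so $\pi$ is defined and $2$-Lipschitz on $M$. Write $M$ near $x$ as the graph of $F$ over $T_xM$. For a unit vector $\xi\in T_xM$, apply (2.1) on $\widehat M$ to the projections of $x$ and of the graph point over $\sqrt{r_*}\,\xi$. This gives $\operatorname{dist}(\xi,T_{\pi(x)}\widehat M)\lesssim\sqrt{r_*}$. By the inverse function theorem, in a neighborhood of $x$ of fixed size, $\widehat M$ is also a graph over $T_xM$, of a map $\widehat F$ with bounded $C^k$ norm.

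Let $G=F-\widehat F$, and let $G_0$ be its Taylor polynomial of degree $\lceil k\rceil-1$ at $0$. At the tangential coordinates of nearby points of $\mathcal S_1$ we have $|G|\lesssim h^k$. Every point of $B(0,r/2)$ is within $\epsilon_0r$ of such a coordinate. Also $|G-G_0|\lesssim r^k$ on $B(0,10r)$. Equivalence of norms on polynomials of bounded degree yields
$$\sup_{B(0,r/2)}|G_0|\le Cr^k+C'\epsilon_0\sup_{B(0,r/2)}|G_0|,$$
where $C'\ge1$ depends only on $m$ and $k$. Take $\epsilon_0=1/(2C')$. Using equivalence of norms and Taylor's theorem again, on $B(0,10r)$ we get
$$|G|\lesssim r^k,\qquad|DG|\lesssim r^{k-1},\qquad\operatorname{Lip}(DG)\lesssim r^{k-2}.$$

If $y=(u,F(u))$, then both $y$ and $\pi(y)$ are within $2|G(u)|$ of $(u,\widehat F(u))$. The tangent projector of a graph is a smooth function $\Pi$ of its slope. Hence
$$Z(y)=\Pi(D\widehat F(u))-\Pi(DF(u))+O(r^k).$$
The displayed difference has size $\lesssim|DG|$ and Lipschitz constant $\lesssim\operatorname{Lip}(DG)+\sup|DG|$. This proves (4.2).

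Put $\nu(y)=y-\pi(y)$, so that $\widehat P(y)\nu(y)=0$. Then $\widehat P(y)(\nu(y')-\nu(y))=(\widehat P(y)-\widehat P(y'))\nu(y')$, and therefore
$$\widehat P(y)\big(\pi(y')-\pi(y)\big)=\widehat P(y)(y'-y)+O(r^k|y'-y|).\tag{4.4}$$
By (2.1) and (4.2), the right side has norm at least $|y'-y|/2$. So $|\pi(y')-\pi(y)|\ge|y'-y|/2$ whenever $|y'-y|<10\max(r(y),r(y'))$. For more distant pairs, the same inequality follows from the first bound in (4.2).

Thus $\pi$ is injective with a $2$-Lipschitz inverse. Its image is compact, and it is open by invariance of domain. Since $\widehat M$ is connected, $\pi$ is onto.

Finally, let $\eta=D\pi^{-1}\xi\in T_yM$. Passing to the limit in (4.4) gives $\xi=\widehat P\eta+O(r^k|\eta|)$. Moreover,
$$|\eta-P\widehat P\eta|=|P(I-\widehat P)^2P\eta|\le|Z|^2|\eta|\lesssim r^k|\eta|,$$
because $k\ge2$. This proves (4.3). ∎

On $\mathcal E$, fix a chart $\Phi$ and put
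$$\Psi=\pi^{-1}\circ\Phi,\qquad\gamma=D\Psi^\top D\Psi-D\Phi^\top D\Phi,\qquad r(u)=r(\Psi(u)).$$
The matrix $\gamma$ is the correction that would turn $\widehat g$ into the true metric. The distortion $q(u,u')$ is now defined for all $u\ne u'$, by taking $x=\Psi(u)$ and $x'=\Psi(u')$.

**Lemma 2.** *On $\mathcal E$, we have $|\gamma(u)|\lesssim r(u)^k$ almost everywhere. For almost every $u\in\Omega$ and $|z|\le h$, with $e=z/|z|$ and $r=r(u)$,*
$$q(u,u+z)=\int_0^1e^\top\gamma(u+\theta z)e\,d\theta+O\big(|z|^2r^{k-2}+r^{k+1}\big),\qquad|q(u,u+z)|\lesssim r^k.\tag{4.5}$$
*The coordinate of a point of $\mathcal S_2$ has a sub-probability density $\varrho\asymp1$ on $\Omega'$, with $|\varrho(u)-\varrho(u')|\lesssim|u-u'|+h$.*

*Proof.* For $\xi$ tangent to $\widehat M$ we have $|P\xi|^2=|\xi|^2-|Z\xi|^2$. Since $\Psi$ is $4$-Lipschitz, Lemma 1 gives $|\gamma|\lesssim r(u)^k$ almost everywhere within distance $h$ of $u$.

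For almost every $(u,z)$, the map $\Psi$ is differentiable almost everywhere on the segment from $u$ to $u+z$. Put
$$\alpha(\theta)=D\Phi(u+\theta z)e,\qquad\beta(\theta)=D\Psi(u+\theta z)e.$$
Writing $\operatorname{Var}\alpha=\int_0^1|\alpha|^2-|\int_0^1\alpha|^2$, we have
$$q(u,u+z)=\int_0^1\big(|\beta|^2-|\alpha|^2\big)-\big(\operatorname{Var}\beta-\operatorname{Var}\alpha\big).$$
The integral is the one in (4.5). The oscillation of $\alpha$ is $O(|z|)$. By (4.2) and (4.3), the oscillation of $\beta-\alpha$ is $O(|z|r^{k-2}+r^k)$. As $|z|\le r\le1$,
$$|\operatorname{Var}\beta-\operatorname{Var}\alpha|\lesssim|z|\big(|z|r^{k-2}+r^k\big)+\big(|z|r^{k-2}+r^k\big)^2\lesssim|z|^2r^{k-2}+r^{k+1}.$$
This proves (4.5).

The density equals $\rho(\Psi)\sqrt{\det(D\Phi^\top D\Phi+\gamma)}$. It differs by $O(r_*^k)=O(h)$ from a uniformly Lipschitz function that is bounded above and below. ∎

### 4.2 Bounding metric error

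In this subsection $m\ge5$. Fix $p=2m+4k+6$, and let $p'$ be the conjugate exponent. In one chart, define
$$\gamma_j(u)=\operatorname{avg}_{|z|\le\delta_j}\Theta(e)\int_0^1e^\top\gamma(u+\theta z)e\,d\theta,\qquad\bar r=\big\|(r/h)^{k+1}\big\|_{L^p(\Omega')},$$
where again $e=z/|z|$. Changing variables to $M$ and using (4.1) gives $\mathbb E[\bar r^{\,p}\mathbf 1_{\mathcal E}]\lesssim1$.

**Lemma 3.** *On $\mathcal E$, for $0\le j\le J$,*
$$\mathbb E\big[\|A_j(\Gamma_j-\gamma_j)\|_{L^p(\Omega)}^p\,\big|\,\mathcal S_1\big]^{1/p}\lesssim h^k\big(2^{-31j/30}+h\big)\bar r.$$

*Proof.* Condition on $\mathcal S_1$. Call a cell $Q$ full if $Q^*$ contains at least three coordinates. Let $\mu_Q$ be the mean of $\xi_Q$ given that $Q$ is full. We treat the three terms of
$$\xi_Q=\mu_Q-\mu_Q\mathbf 1\{Q\text{ not full}\}+\zeta_Q,\qquad\zeta_Q=\xi_Q-\mu_Q\mathbf 1\{Q\text{ full}\}.$$

*The mean.* Given that $Q$ is full, the points $U,U',U''$ are independent with density $\varrho_Q/|Q^*|$ on $Q^*$. Here $\varrho_Q=\varrho/\operatorname{avg}_{Q^*}\varrho=1+O(b_j)$.

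If $u\in Q$, then $B(u,h)\subset Q^*$, and $\varrho_Q=\varrho_Q(u)+O(h)$ on this ball. After integrating out $U''$, we see that $\mu_Q$ is the average of $\Theta(e)q(u,u+z)$ over $u\in Q$ and $|z|\le\delta_j$, with weight
$$\varrho_Q(u)^2\big(3-2\varrho_Q(u)\big)+O(h)=1+O(b_j^2+h)=1+O(h).$$
The last step uses $b_j^2\le\ell_jh$. By (4.5),
$$\big|\mu_Q-\operatorname{avg}_Q\gamma_j\big|\lesssim\operatorname{avg}_Q\big(\delta_j^2r^{k-2}+r^{k+1}\big).$$
Each cube of side $\ell_j$ is a union of cells. So this term contributes at most $Ch^k(2^{-31j/30}+h)\bar r$.

*Cells that are not full.* Put $W=(b_j/h)^m$. The number of coordinates in $Q^*$ is binomial with mean $\gtrsim W$. Hence $Q$ fails to be full with probability at most $Ce^{-cW}$. Since $|\mu_Q|\lesssim\operatorname{avg}_Qr^k$, the contribution is at most
$$Ce^{-cW/p}h^k\bar r\lesssim2^{-31j/30}h^k\bar r.$$

*The fluctuation.* Color the cells with $3^m$ colors so that the cubes $Q^*$ of one color have disjoint interiors. By the triangle inequality, it suffices to treat one color. Condition on which of these cubes, if any, contains each sample coordinate. The variables $\zeta_Q$ of that color are then independent and centered. With $\eta=(\delta_j/b_j)^m$, their conditional moments satisfy
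$$\mathbb E|\zeta_Q|^i\lesssim W^i\eta^{1-i}\operatorname{avg}_Qr^{ki}\qquad(i=2,p).$$

A cube $\mathcal C$ of side $\ell_j$ contains $K=(\ell_j/b_j)^m$ cells, and $K\eta\ge2^{27jm/60}\ge1$. Rosenthal's inequality [10] states that
$$\mathbb E\Big|\sum\zeta_Q\Big|^p\lesssim\Big(\sum\mathbb E|\zeta_Q|^2\Big)^{p/2}+\sum\mathbb E|\zeta_Q|^p.$$
Summing over the cells of the chosen color in $\mathcal C$, we get
$$\mathbb E\Big|\frac1K\sum\zeta_Q\Big|^p\lesssim W^p\big[(K\eta)^{-p/2}+(K\eta)^{1-p}\big]\operatorname{avg}_{\mathcal C}r^{kp}\lesssim\big(W(K\eta)^{-1/2}\big)^p\operatorname{avg}_{\mathcal C}r^{kp}.$$
Since $m\ge5$,
$$W(K\eta)^{-1/2}\le2^{-25jm/120}\le2^{-25j/24}\le2^{-31j/30}.$$
Integrating over $\Omega$ completes the proof. ∎

On $\mathcal E$, pull $\widetilde g$ back to $M$ by $\pi$, and write the result as the induced metric plus a tensor $E$. We regard $E$ as a symmetric $d\times d$ matrix field with $E=PEP$. Define the weak norm
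$$\|E\|_*=\sup\Big\{\Big|\int_M\operatorname{tr}(EV)\Big|:\ \|V\|_{W^{1,m/(m-1)}(M;\mathbb R^{d\times d})}\le1\Big\},$$
and put $\varepsilon=\|E\|_*+\|E\|_\infty^2$.

**Lemma 4.** *There is an event $\mathcal E'\subset\mathcal E$ of probability at least $1-Ch^{2k+2}$ on which $\|E\|_\infty\lesssim h^{k-1/2}$. Moreover, $\mathbb E[\varepsilon^2\mathbf 1_{\mathcal E'}]\lesssim h^{2k+2}$.*

*Proof.* Let $\mathcal E'$ be the part of $\mathcal E$ on which the correction is kept. Lemma 3 and the bound $\|\gamma_j\|_p\lesssim h^k\bar r$ give
$$\mathbb E\big[\|\widehat\gamma\|_p^p\mathbf 1_{\mathcal E}\big]\lesssim(J+1)^ph^{kp}.$$
The function $\widehat\gamma$ is constant on cubes of side $h$, so $\|\widehat\gamma\|_\infty^p\le h^{-m}\|\widehat\gamma\|_p^p$. By Markov's inequality,
$$\mathbb P(\mathcal E\setminus\mathcal E')\lesssim(J+1)^ph^{p/2-m}\lesssim h^{2k+2}.$$
On $\mathcal E'$, the tensor $E$ is a sum over the charts of tensors whose matrix in the chart $\Psi$ is $\chi_\Phi(\widehat\gamma-\gamma)$. Since $r_*^k\lesssim h^{k-1/2}$, the bound on $\|E\|_\infty$ follows.

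Next, let $v$ be matrix-valued with $\|v\|_{W^{1,p'}(\Omega)}\le1$. The Poincaré inequality gives $\|T_jv\|_{p'}\lesssim\ell_j$ and $\|v-A_0v\|_{p'}\lesssim h$. Since $\sum_jT_j=A_0$,
$$\int\langle\widehat\gamma-\gamma,v\rangle=\sum_j\int\langle A_j(\Gamma_j-\gamma_j),T_jv\rangle+\sum_j\int\langle\gamma_j-\gamma,T_jv\rangle-\int\langle\gamma,v-A_0v\rangle.$$
The last term is $O(h^{k+1}\bar r)$.

The first sum is at most $C\sum_j\ell_j\|A_j(\Gamma_j-\gamma_j)\|_p$, uniformly in $v$. By Lemma 3, the conditional $L^p$ norm of this random variable is at most
$$Ch^k\bar r\sum_j\ell_j\big(2^{-31j/30}+h\big)\lesssim h^{k+1}\bar r.$$

For the second sum, extend $T_jv$ by zero. Use (2.4), and move the translations in the definition of $\gamma_j$ onto $T_jv$. This function is constant on cubes of side $\ell_j$, so
$$\Big|\int\langle\gamma_j-\gamma,T_jv\rangle\Big|\lesssim\|\gamma\|_{L^p(\Omega')}\sup_{|z|\le\delta_j}\|T_jv(\cdot-z)-T_jv\|_{p'}\lesssim h^k\bar r\,(\delta_j/\ell_j)^{1/p'}\ell_j.$$
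As $1/p'\ge4/5$, the right side is at most $C2^{-16j/75}h^{k+1}\bar r$, which is summable. We have shown that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\|v\|_{W^{1,p'}}\le1}\Big|\int\langle\widehat\gamma-\gamma,v\rangle\Big|^2\Big]\lesssim h^{2k+2}.\tag{4.6}$$

It remains to return to $M$. Let $V$ be admissible in the definition of $\|E\|_*$, and put $g=D\Psi^\top D\Psi$. One chart contributes to $\int_M\operatorname{tr}(EV)$ the integral of $\widehat\gamma-\gamma$ against
$$\chi_\Phi\sqrt{\det g}\ g^{-1}D\Psi^\top V(\Psi)D\Psi\,g^{-1}.$$
Replace $g$ by $D\Phi^\top D\Phi$, and replace $D\Psi$ by $P(\Psi)D\Phi$. By (4.3) and Lemma 2, the integral changes by $O(r_*^kh^{k-1/2})=O(h^{2k-1})$.

After the replacement, every factor other than $V(\Psi)$ is uniformly Lipschitz. The map $\Psi$ is bi-Lipschitz and $p'\le m/(m-1)$. So the test function is bounded in $W^{1,p'}(\Omega)$, and (4.6) applies. Finally, the replacement error and $\|E\|_\infty^2$ are both $O(h^{2k-1})$, and $2k-1\ge k+1$. ∎

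### 4.3 Bounding approximation error

This subsection is deterministic. We identify $\widehat M$ with $M$ through $\pi$ and assume $\|E\|_\infty\le1/2$. On each tangent space, put
$$w=\sqrt{\det(I+E)},\qquad\mathsf a=w(I+E)^{-1}.$$
The estimated Laplacian $\widetilde\Delta$ is associated with the form $\int\langle\mathsf a\nabla u,\nabla v\rangle$ on $L^2(w)$. Put $\widetilde R=(1+\widetilde\Delta)^{-1}$. The next lemma is a duality argument of Aubin–Nitsche type.

**Lemma 5.** *We have $\|(R-\widetilde R)F\|_2\lesssim\|E\|_\infty\|F\|_2$. If $m\ge3$, then also $\|(R-\widetilde R)F\|_2\lesssim\varepsilon\|F\|_{H^1}$.*

*Proof.* Let $\|G\|_2=1$, and put $u=RF$, $v=RG$ and $\widetilde v=\widetilde RG$. The weak formulations give
$$\int w\,(RF-\widetilde RF)\,G=\int\langle(\mathsf a-I)\nabla u,\nabla\widetilde v\rangle+\int(w-1)(u-F)\widetilde v.$$
The first claim follows, since $\|\widetilde v\|_{H^1}\lesssim1$.

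The energy estimate gives $\|\widetilde v-v\|_{H^1}\lesssim\|E\|_\infty$. Also,
$$w-1=\tfrac12\operatorname{tr}E+O(|E|^2),\qquad\mathsf a-I=\tfrac12(\operatorname{tr}E)I-E+O(|E|^2).$$
Hence the right side of the identity equals $\int\operatorname{tr}(EV)+O(\|E\|_\infty^2\|F\|_2)$, where
$$V=\tfrac12\big(\langle\nabla u,\nabla v\rangle+(u-F)v\big)I-\nabla u\,\nabla v^\top.$$
By (2.2) and (2.3), $\|V\|_{W^{1,m/(m-1)}}\lesssim\|F\|_{H^1}$. ∎

We pass to eigenspaces by a gap argument in the style of Davis and Kahan [5].

**Lemma 6.** *Let $u$ be a combination of eigenfunctions of $\Delta$ with $1+\lambda_j\le\Lambda$. Then*
$$\operatorname{dist}_{L^2}(u,\widehat V_\Lambda)\lesssim\|E\|_\infty\|(1+\Delta)u\|_2.$$
*If $m\ge3$, then also $\operatorname{dist}_{L^2}(u,\widehat V_\Lambda)\lesssim\varepsilon\|(1+\Delta)^{3/2}u\|_2$.*

*Proof.* Let $\Pi^\perp$ be the projection onto the orthogonal complement of $\widehat V_\Lambda$ in $L^2(w)$. It commutes with $\widetilde R$, and $\widetilde R\Pi^\perp$ has norm at most $1/(2\Lambda)$ on that space. Iterating the identity $u=\widetilde RR^{-1}u+(R-\widetilde R)R^{-1}u$ gives
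$$\Pi^\perp u=\sum_{i\ge0}\widetilde R^{\,i}\,\Pi^\perp(R-\widetilde R)R^{-i-1}u,$$
because the remainder after $i$ steps is $O(2^{-i}\|u\|_2)$. Now apply Lemma 5 with
$$\|R^{-i-1}u\|_2\le\Lambda^i\|(1+\Delta)u\|_2,\qquad\|R^{-i-1}u\|_{H^1}\le\Lambda^i\|(1+\Delta)^{3/2}u\|_2,$$
and sum the geometric series. ∎

**Lemma 7.** *If $m\ge3$, the heat kernel $\widetilde H_t$ of $\widetilde\Delta$ satisfies $\|\widetilde H_t-H_t\|_{L^2(M\times M)}\lesssim\varepsilon$.*

*Proof.* Let $(\widetilde\lambda_i,\widetilde\varphi_i)$ be the eigenpairs of $\widetilde\Delta$, orthonormal in $L^2(w)$. Put
$$\alpha_{ij}=\int w\widetilde\varphi_i\varphi_j,\qquad\beta_{ij}=\int\widetilde\varphi_i\varphi_j.$$
The functions $\widetilde\varphi_i\otimes\varphi_j$ form an orthonormal basis of $L^2(w)\otimes L^2$. In this basis, $H_t-\widetilde H_t$ has coefficients $e^{-t\lambda_j}\alpha_{ij}-e^{-t\widetilde\lambda_i}\beta_{ij}$.

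For $\lambda_j\le\widetilde\lambda_i$, write the coefficient as
$$\big(e^{-t\lambda_j}-e^{-t\widetilde\lambda_i}\big)\alpha_{ij}+e^{-t\widetilde\lambda_i}(\alpha_{ij}-\beta_{ij}).$$
By (2.3), $|\alpha_{ij}-\beta_{ij}|^2\lesssim\varepsilon^2(1+\widetilde\lambda_i)(1+\lambda_j)$. Also $e^{-t\widetilde\lambda_i}\le e^{-t(\widetilde\lambda_i+\lambda_j)/2}$. By the eigenvalue count, the squares of the second terms sum to $O(\varepsilon^2)$.

For the first terms, put $d_{ij}=(1+\lambda_j)^{-1}-(1+\widetilde\lambda_i)^{-1}$. The mean value theorem in the variable $(1+\lambda)^{-1}$ gives $|e^{-t\lambda_j}-e^{-t\widetilde\lambda_i}|\lesssim e^{-t\lambda_j/2}|d_{ij}|$. By Lemma 5,
$$\sum_id_{ij}^2\alpha_{ij}^2=\|(R-\widetilde R)\varphi_j\|_{L^2(w)}^2\lesssim\varepsilon^2(1+\lambda_j).$$
So the squares of the first terms also sum to $O(\varepsilon^2)$.

For $\lambda_j>\widetilde\lambda_i$, write the coefficient as $(e^{-t\lambda_j}-e^{-t\widetilde\lambda_i})\beta_{ij}+e^{-t\lambda_j}(\alpha_{ij}-\beta_{ij})$. The same argument applies, using
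$$\sum_jd_{ij}^2\beta_{ij}^2=\|(R-\widetilde R)\widetilde\varphi_i\|_2^2\lesssim\varepsilon^2(1+\widetilde\lambda_i).\qquad∎$$

### 4.4 Bounding estimation error

The following bound is due to Forster and Warmuth [12]; see also [21]. We include its short proof.

**Lemma 8.** *Conditionally on $\mathcal S_1$ and $\mathcal S_2$,*
$$\mathbb E\|\widehat f-f\|_{L^2(\rho)}^2\le\operatorname{dist}_{L^2(\rho)}(f,\widehat V_\Lambda)^2+\frac{2(1+\sigma^2)\dim\widehat V_\Lambda}{n'+1}.$$

*Proof.* Let $(x,y)$ be a fresh pair. If Step 4 used $(x,y)$ in place of $(x,0)$, the fitted value at $x$ would be $z+\kappa y$. We have
$$\big(y-(1-\kappa)z\big)^2-(y-z-\kappa y)^2=\big(1-(1-\kappa)^2\big)(y^2-z^2)\le2\kappa y^2.$$
By exchangeability, $\mathbb E(y-z-\kappa y)^2$ is the expected training error of least squares on $n'+1$ pairs. It is therefore at most the prediction error of any fixed element of $\widehat V_\Lambda$.

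The number $\kappa$ depends only on the inputs. Taking the trace of the hat matrix gives $\mathbb E\kappa\le\dim\widehat V_\Lambda/(n'+1)$. Use $\mathbb E[y^2\mid x]\le1+\sigma^2$, and subtract $\mathbb E(y-f(x))^2$ from both sides. ∎

### 4.5 Proof of Theorem 1

Part (b) follows from Lemmas 4 and 7. Truncation does not increase the error, and it bounds the loss outside $\mathcal E'$.

For part (a), let $f_\Lambda$ be the part of $f$ with $1+\lambda_j\le\Lambda$. The choices of $\Lambda$ give
$$\|f-f_\Lambda\|_2^2+\Lambda^{m/2}/n\lesssim\mathfrak r_n.$$
The distance in Lemma 8 never exceeds $1$, so events of probability $O(h^{2k+2})$ may be ignored. It remains to bound the distance from $f_\Lambda$ to $\widehat V_\Lambda$.

Suppose that $m\ge5$. By Lemmas 4 and 6, the expected squared distance on $\mathcal E'$ is at most
$$Ch^{2k+2}\|(1+\Delta)^{3/2}f_\Lambda\|_2^2.$$
Under (H) the norm is bounded. Under (S) its square is at most $1+\Lambda^{3-s}$. We have $h^{2k+2}\Lambda^3\le1$, because $k\ge2$ and $\Lambda\le N^{2/m}$. So the bound is $O(h^{2k+2}+\Lambda^{-s})$, as required.

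Suppose that $m\le4$. Then $\widetilde g=\widehat g$, and Lemma 1 gives, on $\mathcal E$,
$$\|E\|_\infty^2\lesssim r_*^{2k}\lesssim(\log n/n)^{4/m}\lesssim\mathfrak r_n.$$
Use the first bound of Lemma 6. Under (H) the norm $\|(1+\Delta)f_\Lambda\|_2$ is bounded. Under (S) its square is at most $1+\Lambda^{2-s}$, and $(\log n/n)^{4/m}\Lambda^2\lesssim1$. In both cases the squared distance is $O(\mathfrak r_n)$. ∎

## 5 Lower Bound Analysis

We hide bumps of width $h$ and height $ch^k$ between the sample points. A test point lying on a bump reveals it, so the loss must be measured elsewhere. We show that each bump changes the regression function by order $h^{k+1}$ on a surrounding annulus, where all the candidate manifolds coincide.

Let $m\ge3$ and let $N$ be large. Regard the unit sphere $S^m$ as a subset of $\mathbb R^d$, and write $X$ for its first coordinate function. Fix a nonzero smooth function $F$ of $X$, supported in $\{X>3/4\}$. Under (S), take $t=1$ in what follows.

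The function $f_0=e^{-t\Delta}F$ is analytic, is not constant, and depends only on $X$. Hence there is a cap in $\{|X|<1/2\}$ on which $\langle\nabla f_0,\nabla X\rangle$ has constant sign and is bounded away from zero. Choose $K\asymp h^{-m}$ points $z_i$ such that the sets $S^m\cap B(z_i,2h)$ are disjoint and lie in this cap. Put
$$B_i=S^m\cap B(z_i,h),\qquad\mathcal A_i=\big(S^m\cap B(z_i,2h)\big)\setminus B_i.$$

Let $\psi\ge0$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\omega\in\{0,1\}^K$, set
$$\psi_\omega(x)=ch^k\sum_i\omega_i\psi(|x-z_i|/h),\qquad M_\omega=\{(1+\psi_\omega(x))x:x\in S^m\}.$$
The $C^k$ norm of $\psi_\omega$ is $O(c)$. For small $c$ and large $L$, the manifold $M_\omega$ with its uniform density satisfies Assumption 1; for the reach, see [11, Theorem 4.19].

We identify $M_\omega$ with $S^m$ radially. This identification fixes every $\mathcal A_i$ and the support of $F$. The metric of $M_\omega$ is
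$$g_\omega=(1+\psi_\omega)^2g_0+d\psi_\omega\otimes d\psi_\omega.$$
Let $w_\omega$ be its volume density, and put $\mathsf a_\omega=w_\omega g_\omega^{-1}$. These coefficients are uniformly Lipschitz. Since $2k-2\ge k$,
$$w_\omega=1+O(ch^k),\qquad\mathsf a_\omega=\big(1+(m-2)\psi_\omega\big)I+O(c^2h^k).\tag{5.1}$$

Define $f_\omega=e^{-t\Delta_\omega}F$ and $G_\omega=\Delta_\omega f_\omega$. If $\|F\|_\infty$ is a small enough constant, every $f_\omega$ satisfies Assumption 2 on $M_\omega$. This follows from the spectral theorem and the maximum principle.

**Lemma 9.** *The functions $f_\omega$ and $G_\omega$ are uniformly bounded in $C^{3/2}$, and*
$$\|f_\omega-f_{\omega'}\|_{H^1}+\|G_\omega-G_{\omega'}\|_{H^1}\lesssim\|g_\omega-g_{\omega'}\|_2.$$
*Moreover, $\sup_\omega\|\nabla f_\omega-\nabla f_0\|_\infty\to0$ as $h\to0$.*

*Proof.* Let $\zeta$ lie on the contour $\{-1+\theta e^{\pm\mathrm i\pi/4}:\theta\ge0\}$, and put $v_\omega=(\zeta-\Delta_\omega)^{-1}F$. We have $(1+\lambda)/|\zeta-\lambda|\le\sqrt2$ for $\lambda\ge0$. So the resolvent is uniformly bounded from $H^{-1}$ to $H^1$.

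The coefficients are uniformly Lipschitz. Apply the interior $W^{2,p}$ estimates [15, Theorems 8.8 and 9.11, Lemma 9.16] and the Sobolev embedding a bounded number of times, until $p=2m$. This gives $\|v_\omega\|_{C^{3/2}}\lesssim(1+|\zeta|)^C$.

The difference $v_{\omega'}-v_\omega$ solves the resolvent equation for $\omega'$, with right side the functional
$$\phi\mapsto\int\langle(\mathsf a_{\omega'}-\mathsf a_\omega)\nabla v_\omega,\nabla\phi\rangle-\zeta\int(w_{\omega'}-w_\omega)v_\omega\phi.$$
Hence $\|v_{\omega'}-v_\omega\|_{H^1}\lesssim(1+|\zeta|)^{C+1}\|g_{\omega'}-g_\omega\|_2$.

Integrating against $e^{-t\zeta}$ and $\zeta e^{-t\zeta}$ along the contour proves the first two claims. The last claim follows from $\|f_\omega-f_0\|_{H^1}\lesssim h^k$ and the uniform Hölder bound on the gradients. ∎

**Lemma 10.** *Fix $c$ sufficiently small. If $h$ is small and $\omega,\omega'$ differ only in coordinate $i$, then*
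$$\|f_\omega-f_{\omega'}\|_{L^2(S^m)}^2\lesssim h^{2k+m},\qquad\|f_\omega-f_{\omega'}\|_{L^2(\mathcal A_i)}^2\gtrsim h^{2k+2+m}.$$

*Proof.* Suppose that $\omega_i=0$ and $\omega_i'=1$, and put $u=f_{\omega'}-f_\omega$. Lemma 9 gives
$$\|u\|_{H^1}+\|G_{\omega'}-G_\omega\|_2\lesssim h^{k+m/2},\tag{5.2}$$
which proves the upper bound.

For the lower bound, use the test function
$$\phi(x)=\psi\big(|x-z_i|/(2h)\big)\,\big(X(x)-X(z_i)\big).$$
It is supported in the closure of $B_i\cup\mathcal A_i$, where $g_\omega$ is the round metric, and $|\phi|\lesssim h$. On $B_i$ we have $\nabla\phi=\nabla X$ and $|\Delta\phi|\lesssim1$. On $\mathcal A_i$ we have $|\Delta\phi|\lesssim h^{-1}$. Subtracting the weak equations for $f_\omega$ and $f_{\omega'}$ gives
$$\int_{B_i}\langle(\mathsf a_{\omega'}-I)\nabla f_{\omega'},\nabla X\rangle=\int(w_{\omega'}G_{\omega'}-G_\omega)\phi-\int_{B_i}u\,\Delta\phi-\int_{\mathcal A_i}u\,\Delta\phi.$$

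By (5.1), Lemma 9 and the choice of the cap, the left side has absolute value at least $(c_1c-Cc^2)h^{k+m}$. Here $c_1>0$ and $C$ do not depend on $c$. Fix $c$ so that the coefficient is positive.

The first term on the right is $O(h^{k+m+1})$, by (5.1), (5.2) and the Cauchy–Schwarz inequality. So is the second, because the Hölder and Sobolev inequalities give
$$\int_{B_i}|u|\lesssim h^{m/2+1}\|u\|_{L^{2m/(m-2)}}\lesssim h^{k+m+1}.$$
For small $h$, it follows that
$$h^{k+m}\lesssim\Big|\int_{\mathcal A_i}u\,\Delta\phi\Big|\lesssim h^{m/2-1}\|u\|_{L^2(\mathcal A_i)}.\qquad∎$$

*Proof of Theorem 2.* The minimax risks are nonincreasing in the sample sizes, so we may assume that these are large.

We first prove the bound $N^{-2(k+1)/m}$ for $m\ge3$. Let $\mathbb P_\omega$ be the law of the data with uniform inputs on $M_\omega$, regression function $f_\omega$, and noise $\mathcal N(0,\sigma^2)$.

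Suppose that $\omega$ and $\omega'$ differ in one coordinate. The two manifolds coincide outside sets of volume $O(h^m)$, and their total volumes differ by $O(h^m)$. By Lemma 10, the Hellinger affinity for one observation, labeled or not, is at least $1-Ch^m$. Since $Nh^m\le1$, Le Cam's inequality [26, Lemma 2.3] gives
$$\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})\ge\tfrac12(1-Ch^m)^{2N}\gtrsim1.$$
If the differing coordinate is $i$, then every estimator satisfies
$$\mathbb E_\omega\|\widehat f-f_\omega\|_{L^2(\mathcal A_i)}^2+\mathbb E_{\omega'}\|\widehat f-f_{\omega'}\|_{L^2(\mathcal A_i)}^2\gtrsim\|f_\omega-f_{\omega'}\|_{L^2(\mathcal A_i)}^2\gtrsim h^{2k+2+m}.$$
The annuli are disjoint and belong to every $M_\omega$. Averaging over $\omega$ and summing over $i$, we obtain
$$\max_\omega\mathbb E_\omega\|\widehat f-f_\omega\|_{L^2(M_\omega)}^2\gtrsim Kh^{2k+2+m}\asymp N^{-2(k+1)/m}.\tag{5.3}$$

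For part (b), given $\widehat H$, put $\widehat f(x)=\int_{S^m}\widehat H(x,y)F(y)\,dy$. The support of $F$ lies in every $M_\omega$. By the Cauchy–Schwarz inequality,
$$\|\widehat f-f_\omega\|_{L^2(M_\omega)}\lesssim\|\widehat H-H_t\|_{L^2(M_\omega\times M_\omega)}.$$
Thus (b) follows from (5.3).

It remains to prove the bound $\mathfrak r_n$, which also dominates $N^{-2(k+1)/m}$ when $m\le2$. This bound already holds on the known sphere, where unlabeled inputs carry no information. It is proved in [28] under (H) and is classical under (S). We recall the two constructions.

- Under (H), take $f_\omega=n^{-1/2}\sum_j\omega_j\varphi_j$, summing over the $K\asymp(\log n)^{m/2}$ spherical harmonics with $\lambda_j\le(\log n)/(2t)$. Both the sum in (H) and $\|f_\omega\|_\infty$ are $O(Kn^{-1/2})$.
- Under (S), take $f_\omega=c\ell^s\sum_i\omega_i\psi(|\cdot-z_i|/\ell)$, with $\ell=n^{-1/(2s+m)}$ and $K\asymp\ell^{-m}$ disjoint bumps. Assumption 2 holds for small $c$, by interpolation between integer powers of $1+\Delta$.

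In both cases the $K$ summands are orthogonal, each with squared norm $\asymp1/n$. Neighboring hypotheses therefore have bounded Kullback–Leibler divergence. Assouad's lemma [26, Theorem 2.12] gives a risk of order at least $K/n\asymp\mathfrak r_n$. Together with (5.3), this proves (a). ∎
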